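# Static Output Feedback Has High Nonconvex Rank: Bounds for All BMI Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and Bound (BB) methods for Bilinear Matrix Inequalities (BMIs) depend on having few complicating variables. We determine, up to $m+p-1$, how few can suffice to describe all stabilizing static output feedback gains of a typical plant with $n$ states, $m$ inputs and $p$ outputs, where $\max(m,p)\le n<mp$. Put $\ell=\max(1,m+p-n)$. For almost every such plant, every exact BMI representation of these gains has at least $(m-1)(p-1)-\binom\ell2$ complicating variables, however large it is, and $mp-\binom\ell2$ suffice. For $n\ge mp$ the lower bound holds on a nonempty open set of plants. The same proof bounds the number of convex relaxations needed to approximate the gains uniformly. We also find the exact minimum for the set of Hurwitz matrices, $n(n-1)/2$, and for the $H_\infty$ constraint on a state-space model, $n(n+1)/2$.

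## 1 Introduction

Our subject is the set of stabilizing gains

$$S(A,B,C)=\{K\in\mathbb R^{m\times p}:\ \alpha(A+BKC)<0\},\tag{1}$$

where $A$ is $n\times n$, $m,p\le n$, and $\alpha$ is the largest real part of an eigenvalue. It is usually described by the BMI

$$(A+BKC)'P+P(A+BKC)<0,\qquad P>0.\tag{2}$$

This becomes a Linear Matrix Inequality (LMI) when either $K$ or $P$ is frozen.

Early BB methods for BMIs branched on all variables [9]. Following the theory of low rank nonconvex structures [12], Tuan and Apkarian [19] branch only on a group of *complicating variables* whose freezing leaves an LMI. They call the size of this group the *nonconvex rank*, and they observe that it governs the iteration count in their examples. The rank of (2) is $\min\{mp,n(n+1)/2\}$, which is rarely low.

This number belongs to one formulation of the problem. Slack variables [8], multipliers and nonquadratic Lyapunov functions give many others. Since only complicating variables are branched on, even a much larger formulation would be worthwhile if its rank were low. We ask whether one exists.

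A *BMI representation* of $S\subset\mathbb R^N$ with $k$ complicating variables is an identity

$$S=\{z:\ \exists x\in\mathbb R^k,\ \exists y,\quad F(x;y,z)<0,\ \ G(x;y,z)\le0\}.\tag{3}$$

Here the symmetric matrices $F,G$ are affine in $x$ for fixed $(y,z)$, and affine in $(y,z)$ for fixed $x$. Their sizes and the dimension of $y$ are arbitrary, and their coefficients may depend on the plant in any way. Equations can be included in $G$; the equation $z=x$, for instance, makes $z$ itself complicating. We write $\operatorname{ncr}(S)$ for the least possible $k$.

The point of (3) is that a convex cost or constraint on $z$ stays convex when $x$ is frozen. A substitution such as $K=YP^{-1}$ is therefore allowed provided that $P$ is counted among the complicating variables.

Throughout the paper,

$$\ell=\max(1,m+p-n),\qquad \nu=m+p-\ell,\qquad r=(m-1)(p-1)-\binom\ell2,\tag{4}$$

and "almost every" means outside a proper algebraic subset. Our main result is that, if $n<mp$, then almost every plant satisfies

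$$(m-1)(p-1)-\binom\ell2\ \le\ \operatorname{ncr}S(A,B,C)\ \le\ mp-\binom\ell2.\tag{5}$$

If $n\ge mp$, then (5) holds on a nonempty open set of plants. So for these plants, once $n\ge m+p-1$, no reformulation saves more than $m+p-1$ variables over branching on every entry of $K$. With ten inputs, ten outputs and $19\le n\le99$, almost every plant needs between 81 and 100 complicating variables.

We know of no earlier lower bound of this kind. Static output feedback was recently shown to be NP-hard [1, 15]. This does not force a large rank, because one complicating variable already allows NP-hard problems [2]. Lee [14] gives algebraic and topological obstructions to converting control problems into LMIs. He allows more general changes of variables than we do, and his question is whether the nonconvexity can be removed altogether. The closest method is the midpoint lemma of Lubin, Vielma and Zadik [16], which bounds the number of integer variables in a convex formulation through points whose midpoints are infeasible.

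We use a continuous version of that idea. The main work is to find an $r$-dimensional family of stabilizing gains in which any two well separated members have a destabilizing convex combination. We find it near a closed loop with a $\nu$-fold pole at the origin. Stability along a segment then forces a very degenerate matrix pencil, and we count these pencils by adapting Laumon's theorem on the global nilpotent cone [13].

Section 2 contains the general tools and the upper bound. Section 3 proves the lower bound. Section 4 treats convex relaxations and discrete time, and Section 5 gives two examples where the rank is found exactly.

## 2 BMI representations and convex covers

**Proposition 1** *(i) Allowing $F,G$ in (3) to be rational in $x$, with $x$ restricted to their domain, does not change $\operatorname{ncr}(S)$.*

*(ii) For $k\ge1$, a finite union of sets with $\operatorname{ncr}\le k$ has $\operatorname{ncr}\le k$.*

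**Proof** (i) Let $q(x)$ be a common denominator. Multiply the constraints by $q^2$ and add $q^2>0$. Then replace each product $x^\beta v$, where $v$ is 1 or a component of $(y,z)$, by a new variable $v_\beta$. These variables are defined by the bilinear equations $v_0=v$ and $v_{\beta+e_i}=x_iv_\beta$.

(ii) It suffices to treat two sets. Substitute $x_i=\xi_i/(1-\xi_i^2)$ with $|\xi_i|<1$, apply (i), and translate. We may then assume that the first system implies $x_1<0$ and the second implies $x_1>0$. Give them separate variables $y$, introduce $v_1,v_2\ge0$, and impose

$$F_1<x_1v_1I,\quad G_1\le x_1v_1I,\qquad F_2<-x_1v_2I,\quad G_2\le-x_1v_2I.$$

A solution satisfies the first system if $x_1\le0$ and the second if $x_1\ge0$. Conversely, a solution of the first system extends by taking $v_1=0$ and $v_2$ large, and similarly for the second. □

Our lower bounds hold for a wider class of descriptions. A *convex cover of $S$ with $k$ parameters* is a semialgebraic set $\mathcal C\subset\mathbb R^k\times\mathbb R^N$ whose slices $\mathcal C_x$ are convex and have union $S$. By the Tarski–Seidenberg theorem, (3) gives such a cover. Let $\mathbb S^k$ be the unit sphere of $\mathbb R^{k+1}$.

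**Proposition 2** *Suppose that $S$ has a convex cover with $k$ parameters. Let $\Omega\subset\mathbb R^d$ be nonempty, open and semialgebraic, and let $\Phi:(0,t_0)\times\Omega\to S$ be semialgebraic. Then there are an open ball $\Omega_1\subset\Omega$ and $t_1>0$ with the following property. For every $t\in(0,t_1)$ and every continuous $h:\mathbb S^k\to\Omega_1$, there is $v\in\mathbb S^k$ such that the segment from $\Phi(t,h(v))$ to $\Phi(t,h(-v))$ lies in $S$.*

**Proof** We use three standard facts [7]: semialgebraic choice, cell decomposition, and the inequality $\dim(\overline Z\setminus Z)<\dim Z$.

Choose a semialgebraic map $x(t,u)$ with $\Phi(t,u)\in\mathcal C_{x(t,u)}$. It is continuous outside a semialgebraic set $Z\subset\{t>0\}$ of dimension at most $d$. The set $\overline Z\cap\{t=0\}$ has dimension less than $d$, so it misses some point $(0,u_0)$ with $u_0\in\Omega$. Hence $x$ is continuous on $(0,t_1)\times\Omega_1$ for a small $t_1$ and a small ball $\Omega_1$ about $u_0$.

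By the Borsuk–Ulam theorem, the continuous map $v\mapsto x(t,h(v))$ from $\mathbb S^k$ to $\mathbb R^k$ takes the same value at two antipodal points. The corresponding values of $\Phi$ lie in one convex slice. □

Proposition 1 gives the upper bound in (5).

**Theorem 1** *If $B$ and $C$ have ranks $m$ and $p$, then $\operatorname{ncr}S(A,B,C)\le mp-\binom\ell2$.*

**Proof** For $\ell=1$ use (2). Let $\ell=m+p-n\ge2$, and let $P(K)$ be the solution of

$$(A+BKC)'P+P(A+BKC)=-I.\tag{6}$$

It is rational in $K$, and it is defined and positive definite on $S(A,B,C)$.

Fix a stabilizing $K$ and put $P=P(K)$. The column spaces of $PB$ and $C'$ meet in dimension at least $\ell$, so there is an $n\times\ell$ matrix $W=PBU=C'V$ of rank $\ell$. For skew-symmetric $\Xi$, the matrix $PB(U\Xi V')C=W\Xi W'$ is skew-symmetric. Thus all the gains $K+U\Xi V'$ satisfy (6) with the same $P$. They form an affine space of dimension $\binom\ell2$, so one of them has at least $\binom\ell2$ zero entries.

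Consequently, $K$ is stabilizing if and only if (2) holds with $P=P(K_1)$ for some $K_1$ having at least $\binom\ell2$ zero entries. For each choice of their positions, take the other entries of $K_1$ as complicating variables, and apply Proposition 1. □

This construction economizes only on complicating variables, and its size may be large.

## 3 The lower bound

We assume $r\ge1$, since otherwise there is nothing to prove. By (4),

$$2\le\max(m,p)\le\nu\le\min(n,m+p-1),\qquad r=mp-\nu-\Big[\binom{\ell+1}2-1\Big].\tag{7}$$

### Nilpotent pencils

Let $J$ be the $\nu\times\nu$ nilpotent Jordan block with $Je_i=e_{i+1}$, where the basis is $e_0,\dots,e_{\nu-1}$ and $e_\nu=0$.

Charbonnel and Moreau showed that the matrices $E$ for which the whole pencil $J+\sigma E$ is nilpotent form a variety of dimension $\nu(\nu-1)/2$; see [6] and [17, Cor. 2.3]. We need a bound for each rank of $E$. It is an instance of Laumon's principle that nilpotent Higgs fields form an isotropic set [13], and we prove it directly.

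**Proposition 3** *The complex matrices $E$ of rank $\rho$ such that $J+\sigma E$ is nilpotent for all $\sigma$ form a set of dimension at most $\nu\rho-\binom{\rho+1}2$.*

**Proof** Let $\rho\ge1$ and take an irreducible component, of dimension $\delta$. Let $\mathbb F$ be the algebraic closure of its function field, and let $E\in\mathbb F^{\nu\times\nu}$ be its generic point. Write $E=UV$ with $U\in\mathbb F^{\nu\times\rho}$ and $V\in\mathbb F^{\rho\times\nu}$, and set

$$H(s)=V(sI-J)^{-1}U.$$

Then $\det(I-\sigma H)=s^{-\nu}\det(sI-J-\sigma E)=1$, so $H$ is nilpotent. Choose a complete flag in $\mathbb F(s)^\rho$ such that $H$ maps each member into the preceding one.

Call $g\in GL_\rho(\mathbb F(s))$ *adapted* if its first $i$ columns span the $i$th member for every $i$. Then $g^{-1}Hg$ is strictly upper triangular. For each $a\in\mathbb F\cup\{\infty\}$ there is an adapted $g_a$ that is regular and invertible at $a$. Indeed, the local ring $\mathcal O_a$ is a discrete valuation ring, so the flag cuts $\mathcal O_a^\rho$ in a chain of direct summands.

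*Normalization.* Let $R$ be an upper triangular matrix of new indeterminates, and enlarge $\mathbb F$ to the algebraic closure of $\mathbb F(R)$. With $T=g_\infty(\infty)R$, replace $(U,V)$ by $(UT,T^{-1}V)$, transform the flag by $T^{-1}$, and replace $g_\infty$ by $T^{-1}g_\infty R$. Now $g_\infty(\infty)=I$.

The entries of the new $(U,V)$ generate a field that contains those of $E$ and over which $R$ is algebraic. Hence $(U,V)$ is the generic point of a variety $\mathcal Z\subset\mathbb C^{2\nu\rho}$ of dimension $\delta+\binom{\rho+1}2$.

*A residue.* Let $\partial$ be any derivation of $\mathbb F$ over $\mathbb C$, extended by $\partial s=0$. It preserves every ring $\mathcal O_a$, and it does not lower orders of vanishing at $0$ or $\infty$. For adapted $g$, put

$$\eta(s)=\operatorname{Trace}(H\,\partial g\,g^{-1}).$$

Any other adapted matrix is $gb$ with $b$ upper triangular. This change adds $\operatorname{Trace}(g^{-1}Hg\,\partial b\,b^{-1})=0$ to $\eta$, so $\eta$ does not depend on $g$.

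Using $g_a$, we see that $\eta$ has no finite pole other than $0$. Using $g_\infty$, we have $H=O(1/s)$ and $\partial g_\infty=O(1/s)$, so $\eta=O(1/s^2)$ at infinity. Therefore

$$\operatorname{Res}_0\eta=0.\tag{8}$$

We now compute this residue in another way. Let $U_i$ be the rows of $U$ and $V^i$ the columns of $V$, and set

$$u(s)=\sum_{i=0}^{\nu-1}s^iU_i,\qquad v(s)=\sum_{i=0}^{\nu-1}s^{-i-1}V^i.$$

Since $VJ^jU=\sum_iV^{i+j}U_i$, the difference $vu-H$ is a polynomial in $s$. Put $\hat u=ug_0$ and $\hat v=g_0^{-1}v$. The diagonal of $g_0^{-1}Hg_0$ vanishes, so each $\hat v_i\hat u_i$ is regular at $0$. Hence so is each $\hat v_i\,\partial\hat u_i$. It follows that

$$0=\operatorname{Res}_0(\partial\hat u\,\hat v)=\operatorname{Res}_0(\partial u\,v)+\operatorname{Res}_0(u\,\partial g_0\,g_0^{-1}v)=\operatorname{Trace}(V\partial U)+\operatorname{Res}_0\eta.$$

By (8), $\operatorname{Trace}(V\partial U)=0$.

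*Conclusion.* Every derivation of $\mathbb C(\mathcal Z)$ extends to $\mathbb F$. Thus the 1-form $\operatorname{Trace}(V\,dU)$ vanishes on the smooth part of $\mathcal Z$. So does its differential, which is the standard symplectic form on $\mathbb C^{2\nu\rho}$. Hence $\dim\mathcal Z\le\nu\rho$. □

### Regular closed loops

Let $\mathcal A$ be the variety of complex triples $(M,B,C)$ such that $0$ is an eigenvalue of $M$ of algebraic multiplicity exactly $\nu$. For such a triple and small $\Delta\in\mathbb C^{m\times p}$, there is a unique analytic factorization

$$\det(sI-M-B\Delta C)=w(s,\Delta)\,q(s,\Delta),\qquad w=s^\nu+\sum_{j=1}^\nu c_j(\Delta)s^{\nu-j},\tag{9}$$

with $c_j(0)=0$ and $q$ monic. This follows from the implicit function theorem, since the relevant Jacobian is the resultant $\pm q(0,0)^\nu\neq0$. For the same reason, the Taylor coefficients of the $c_j$ are polynomials in $M,B,C$ and $1/q(0,0)$. For real data the $c_j$ are also semialgebraic.

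Define the algebraic cone

$$\mathcal X=\{\Delta:\ c_1(\sigma\Delta)=O(\sigma^2),\ \ c_j(\sigma\Delta)=O(\sigma^j)\text{ for }2\le j\le\nu,\text{ as }\sigma\to0\}.\tag{10}$$

We call the triple *regular* if the differentials $dc_1(0),\dots,dc_\nu(0)$ are independent and

$$\dim\mathcal X\le\binom{\ell+1}2-1.\tag{11}$$

**Proposition 4** *The variety $\mathcal A$ is irreducible and has codimension $\nu$ among all triples. The regular triples form a Zariski open subset of $\mathcal A$. This subset contains a real triple with $M=\operatorname{diag}(J,-I_{n-\nu})$.*

**Proof** The cone $\mathcal X$ is defined by homogeneous equations whose coefficients are regular functions on $\mathcal A$. Openness therefore follows from the upper semicontinuity of fibre dimension in projective families.

For the example, take $M=\operatorname{diag}(J,-I)$, $B=[B_1'\ \ 0]'$ and $C=[C_1\ \ 0]$, with $B_1,C_1$ of full rank. Then $w=\det(sI-J-B_1\Delta C_1)$ and

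$$dc_j(0)\Delta=-\operatorname{Trace}(C_1J^{j-1}B_1\Delta).$$

Suppose that $B_1$ consists of the first $m$ columns of $I_\nu$ and $C_1$ of its last $p$ rows. Since $\nu\le m+p-1$, the matrices $C_1J^{j-1}B_1$, $1\le j\le\nu$, are nonzero and have disjoint supports. So the differentials are independent for this pair, and hence for generic $(B_1,C_1)$.

It remains to check (11) for generic $(B_1,C_1)$. Put $E=B_1\Delta C_1$, which determines $\Delta$. Here $c_j(\sigma\Delta)$ is a polynomial of degree at most $j$ in $\sigma$. Therefore $\Delta\in\mathcal X$ if and only if

$$\operatorname{Trace}E=0,\qquad\det(sI-J-\sigma E)=\det(sI-\sigma E)\quad\text{for all }s,\sigma.\tag{12}$$

For $1\le\rho\le\min(m,p)$, let $\mathcal W_\rho$ be the closed cone of all solutions of (12) of rank at most $\rho$. On $\mathcal W_\rho$, impose the vanishing of the coefficients of orders $2,\dots,\rho$ of the characteristic polynomial of $E$. These $\rho-1$ homogeneous equations make $E$ nilpotent, and then $J+\sigma E$ is nilpotent by (12). The bound in Proposition 3 is nondecreasing for $\rho\le\nu$, so

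$$\dim\mathcal W_\rho\le\nu\rho-\binom{\rho+1}2+\rho-1.$$

A matrix $E$ has the form $B_1\Delta C_1$ exactly when its column space lies in that of $B_1$ and its row space lies in that of $C_1$. For a given $E$ of rank $\rho$, this condition has codimension $\rho(\nu-m)+\rho(\nu-p)$ in the product of the two Grassmannians. Hence, for generic $(B_1,C_1)$, the elements of $\mathcal X$ of rank $\rho$ form a set of dimension at most

$$\dim\mathcal W_\rho-\rho(2\nu-m-p)\ \le\ \binom{\ell+1}2-1-\frac{(\rho-\ell)(\rho-\ell-1)}2.$$

This proves (11). A generic pair can be chosen real.

Finally, $s^\nu$ divides $\det(sI-M)$ exactly when $M$ is conjugate to an upper triangular matrix whose first $\nu$ diagonal entries vanish. So $\mathcal A$ is irreducible. It is locally defined by the vanishing of the lowest $\nu$ coefficients of $\det(sI-M)$. By (9), these equations have independent differentials at a regular triple, even along the directions $B\Delta C$. This gives the codimension. □

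A real plant $(A,B,C)$ will be called *admissible* if, for some real $K_0$, the triple $(A+BK_0C,B,C)$ is regular and the nonzero eigenvalues of $A+BK_0C$ lie in the disc $|s+1|<1$.

### Destabilizing segments

The next proposition turns (11) into a statement about stability. Its root estimate is of a type familiar from the perturbation theory of the spectral abscissa [4].

**Proposition 5** *For an admissible plant there are an open ball $\Omega\subset\mathbb R^r$, a number $t_0>0$ and a bounded semialgebraic map $\Phi:(0,t_0)\times\Omega\to\mathbb R^{m\times p}$ with the following properties.*

*(i) The matrix $A+B\Phi(t,u)C$ has the eigenvalue $-t$ with multiplicity $\nu$, and its other eigenvalues satisfy $|s+1|<1-t$.*

*(ii) If $|u-\tilde u|\ge t$, then the segment from $\Phi(t,u)$ to $\Phi(t,\tilde u)$ contains a gain $K$ with $\alpha(A+BKC)>t$.*

**Proof** Use (9) with $M=A+BK_0C$, and give $\mathbb R^{m\times p}$ the Frobenius norm. Let $\mathcal T$ be the common real kernel of the $dc_j(0)$. It has dimension $mp-\nu$, and its complexification contains $\mathcal X$. By (7) and (11), a generic $r$-dimensional subspace of this complexification meets $\mathcal X$ only at $0$. Real subspaces are Zariski dense in the Grassmannian, so we can choose a real subspace $\Lambda\subset\mathcal T$ with

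$$\dim\Lambda=r,\qquad\Lambda\cap\mathcal X=\{0\}.\tag{13}$$

Identify $\Lambda$ with $\mathbb R^r$. For small $(t,u)\in\mathbb R\times\Lambda$, the implicit function theorem gives an analytic semialgebraic map $\psi(t,u)\in\mathcal T^\perp$ such that

$$w(s,u+\psi(t,u))=(s+t)^\nu,\qquad\psi(0,0)=0,\qquad D_u\psi(0,0)=0.$$

Set $\Phi(t,u)=K_0+u+\psi(t,u)$. Property (i) holds when $t_0$ and the ball $\Omega$ about $0$ are small.

Suppose that (ii) fails however small they are. Then there is a sequence $(t,u,\tilde u)\to0$, with $|u-\tilde u|\ge t>0$, such that $\alpha\le t$ on the whole segment. Write this segment as

$$K_0+\Delta+\sigma e,\qquad0\le\sigma\le h,\qquad|e|=1.$$

Then $\Delta\to0$, $h\to0$ and $h\ge|u-\tilde u|\ge t$. Since $D_u\psi(0,0)=0$, we may pass to a subsequence along which $e\to e_*\in\Lambda$.

The functions $f_j(\sigma)=c_j(\Delta+\sigma e)$ have derivatives of each order bounded uniformly along the sequence. Also $f_j(0)=f_j(h)=\binom\nu jt^j$. Linear interpolation therefore gives

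$$f_1=O(h),\qquad f_2=O(h^2)\qquad\text{on }[0,h].$$

Let $\mu_1,\dots,\mu_\nu$ be the roots of $w$ at any point of the segment. Their real parts are at most $h$ and have sum $-f_1=O(h)$. So every real part is $O(h)$. Moreover,

$$\sum_i(\operatorname{Im}\mu_i)^2=\sum_i(\operatorname{Re}\mu_i)^2-f_1^2+2f_2=O(h^2).$$

Thus all the roots are $O(h)$, and $f_j=O(h^j)$ on $[0,h]$ for every $j$.

The Taylor polynomial of $f_j$ of degree $j-1$ is then also $O(h^j)$ on $[0,h]$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of that degree, we obtain

$$f_j^{(a)}(0)=O(h^{j-a})\to0\qquad(a<j).$$

In the limit, $c_j(\sigma e_*)=O(\sigma^j)$. Also $c_1(\sigma e_*)=O(\sigma^2)$, because $e_*\in\mathcal T$. So the unit vector $e_*$ lies in $\Lambda\cap\mathcal X$, which contradicts (13). □

### Pole placement

Wang [20] proved that almost every plant with $n<mp$ allows arbitrary pole placement by real gains. We need the placement to occur at a point of submersion, so we include a proof. It follows the linearization method of [18, 20]. Write $\chi_K=\det(sI-A-BKC)$.

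**Proposition 6** *Let $n<mp$, and let $\varphi$ be a real monic polynomial of degree $n$. For almost every plant there is a real $K$ with $\chi_K=\varphi$ at which $K\mapsto\chi_K$ is a submersion into the monic polynomials of degree $n$.*

**Proof** Put $d_1=\lfloor n/m\rfloor\le p-1$, and choose $d_2,\dots,d_m\in\{d_1,d_1+1\}$ with $\sum d_i=n$. Let $\mathcal P$ be the space of real $(m+p)\times m$ polynomial matrices $W$ whose $i$th column $W_i$ has degree at most $d_i$. For $L\in\mathbb R^{m\times(m+p)}$, put $\pi(L)=\det(LW)$. Call $W$ *good* if, at some $L$ with $LW_1=0$, the differential of $\pi$ maps onto the polynomials of degree at most $n$.

Here is a good matrix. Take $L=[0\ \ I_m]$ and $W_1=(1,s,\dots,s^{d_1},0,\dots,0)'$. For $i\ge2$, let $LW_i$ have $s^{d_i}$ in row $i-1$, a one in row $i$, and zeros elsewhere. Then

$$d\pi(L)\dot L=\det[\dot LW_1,\ LW_2,\dots,LW_m].$$

The first column is an arbitrary vector of polynomials of degree at most $d_1$. Its cofactors are $\pm s^{d_2+\dots+d_j}$, $1\le j\le m$. Since $d_j\le d_1+1$, the image contains all of $1,s,\dots,s^n$.

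Near this example, the equation $LW_1=0$ can be solved rationally for the first $d_1+1$ columns of $L$. Hence there is a nonzero polynomial $f$ on $\mathcal P$ such that $W$ is good whenever $f(W)\ne0$.

Let $\mathcal P_0$ be the subspace of matrices $W=[D'\ \ N']'$ in which $D$ is $m\times m$ and the $i$th column of $N$ has degree less than $d_i$. The products $TW$, with $T\in GL_{m+p}(\mathbb R)$ and $W\in\mathcal P_0$, are dense in $\mathcal P$. So for some $T$, the polynomial $W\mapsto f(TW)$ is nonzero on $\mathcal P_0$. Since multiplication by $T$ does not affect goodness, good matrices are dense in $\mathcal P_0$.

Let $D_h$ be the matrix whose $i$th column is the coefficient of $s^{d_i}$ in the $i$th column of $D$. When $D_h$ is invertible, the controller form realization of $ND^{-1}$ depends continuously on $W$ and satisfies $\chi_K=\det(D-KN)/\det D_h$. Every plant with controllability indices $d_1,\dots,d_m$ is similar to such a realization [11, Ch. 6], and these plants are dense. Hence the plants arising from good matrices are dense.

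For such a plant, $\pi$ is a submersion at one of its zeros. So for small $\epsilon\ne0$ there is a point of submersion $L=[L_1\ \ L_2]$ with $\pi(L)=\epsilon\varphi$. Comparing coefficients of $s^n$ gives $\det L_1\det D_h=\epsilon$, so $L_1$ is invertible. Near this point, $\pi(L)$ divided by its leading coefficient equals $\chi_K$ with $K=-L_1^{-1}L_2$. This $K$ has the required properties.

The plants that satisfy the conclusion thus form a dense set. This set is semialgebraic, so its complement lies in a proper algebraic subset. □

We can now prove the main result.

**Theorem 2** *Let $m,p\le n$, and suppose that $r=(m-1)(p-1)-\binom\ell2\ge1$.*

*(i) For an admissible plant, every convex cover of $S(A,B,C)$ has at least $r$ parameters. In particular, $\operatorname{ncr}S(A,B,C)\ge r$.*

*(ii) The admissible plants contain a nonempty open set.*

*(iii) If $n<mp$, then almost every plant is admissible.*

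**Proof** (i) Suppose that there is a cover with $k<r$ parameters. Apply Proposition 2 to the map of Proposition 5. Since $\mathbb S^k\subset\mathbb R^{k+1}\subset\mathbb R^r$, we can take $h(v)=u_0+\kappa v$, where $u_0$ is the centre of $\Omega_1$ and $\kappa>0$ is small. For small $t\le2\kappa$, Proposition 2 gives a segment of stabilizing gains that Proposition 5(ii) forbids.

(ii) Start from the real triple of Proposition 4, with $K=0$. The lowest $\nu$ coefficients of $\chi_K$ vanish there and have independent differentials in $K$. By the implicit function theorem, every nearby real plant has a small real gain $K_0$ at which they vanish. The resulting triple is regular by openness, and its nonzero eigenvalues are close to $-1$.

(iii) By Proposition 4, the nonregular triples in $\mathcal A$ have codimension at least $\nu+1$ among all triples. The map $(A,B,C,K)\mapsto(A+BKC,B,C,K)$ is an isomorphism. So the quadruples whose closed loop is a nonregular element of $\mathcal A$ also have codimension at least $\nu+1$. For almost every plant, the corresponding complex gains therefore form a set of dimension at most $mp-\nu-1$.

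Apply Proposition 6 with $\varphi=s^\nu(s+1)^{n-\nu}$. Near the gain it provides, the real gains with $s^\nu\mid\chi_K$ form a manifold of dimension $mp-\nu$, and their remaining poles are close to $-1$. This manifold cannot lie in the exceptional set just described. Any of its points outside that set serves as $K_0$. □

Theorems 1 and 2 together prove (5).

## 4 Remarks on relaxations and discrete time

A BB method works with finitely many convex relaxations. Proposition 5 bounds their number as well, with no semialgebraic assumption.

**Corollary 1** *For an admissible plant there are $R,\kappa,\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. If convex sets $\mathcal K_1,\dots,\mathcal K_Q$ satisfy*

$$\{K:\ |K|\le R,\ \alpha(A+BKC)\le-\epsilon\}\ \subset\ \bigcup_{i=1}^Q\mathcal K_i\ \subset\ \{K:\ \alpha(A+BKC)\le\epsilon\},\tag{14}$$

*then $Q\ge\kappa\,\epsilon^{-r}$.*

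**Proof** Let $R$ bound $|\Phi|$. The ball $\Omega$ contains at least $\kappa\epsilon^{-r}$ points $u$ at mutual distance at least $\epsilon$. By Proposition 5(i), the gains $\Phi(\epsilon,u)$ lie in the set on the left of (14). By Proposition 5(ii), no $\mathcal K_i$ contains two of them. □

In [19], each rectangle carries an LMI relaxation, whose projection to the gains is convex. Corollary 1 therefore bounds the number of rectangles needed to reach the accuracy (14), for any formulation and any subdivision rule. It also shows that a convex formulation with binary variables needs at least $r\log_2(1/\epsilon)-O(1)$ of them to reach this accuracy. These statements concern uniform approximation. A run with one particular objective may prune the difficult region early.

Theorem 2(i) and Corollary 1 also hold in discrete time whenever $(A-I,B,C)$ is admissible, with $\alpha$ replaced by the spectral radius minus one. Indeed, apply Proposition 5 to $(A-I,B,C)$. Then $A+B\Phi(t,u)C$ has spectral radius $1-t$, while each segment in (ii) contains a closed loop of spectral radius greater than $1+t$.

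The restriction $n<mp$ cannot be dropped from Theorem 2(iii). Generic stabilizability fails for $n>mp$ [5], and it can fail for $n=mp$ [21].

## 5 Examples with exact rank

### 5.1 Hurwitz matrices

Let $\mathcal H_n$ be the set of real Hurwitz $n\times n$ matrices. This is (1) with $A=0$ and $B=C=I$.

**Theorem 3** $\operatorname{ncr}(\mathcal H_n)=n(n-1)/2$.

**Proof** The case $n=1$ is trivial, so let $n\ge2$.

*Upper bound.* Consider the block upper triangular matrices $T$ with $\lfloor n/2\rfloor$ diagonal blocks of size two, followed by one of size one if $n$ is odd, that satisfy

$$T_{ii}<0,\qquad T_{2j-1,2j}\ge0\ge T_{2j,2j-1}.\tag{15}$$

These conditions are linear in $T$. They make $T$ Hurwitz, since each block of size two has negative trace and positive determinant.

Conversely, every Hurwitz matrix equals $QTQ'$ for such a $T$ and an orthogonal $Q$. To see this, take a real Schur form with the complex pairs first. Rotate each complex block to have equal diagonal entries, group the real eigenvalues in pairs, and change signs of basis vectors as needed.

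Every rotation has a square root that is a rotation without the eigenvalue $-1$. Hence

$$Q=\big[(I+X)(I-X)^{-1}\big]^2\operatorname{diag}(\pm1,1,\dots,1)$$

for some skew-symmetric $X$. Take $X$ as the complicating variable and apply Proposition 1.

*Lower bound.* Put $D_t=\operatorname{diag}(1,t,\dots,t^{n-1})$ and $\Phi(t,g)=-gD_tg^{-1}$ for $g\in GL_n(\mathbb R)$. Suppose that there is a cover with $k<n(n-1)/2$ parameters. In Proposition 2, let $g_0$ be the centre of $\Omega_1$ and take $h(X)=g_0e^X$. Here $X$ ranges over a small $k$-sphere about $0$ in the space of symmetric matrices with zero diagonal.

For every small $t$ we obtain an $X$ on this sphere such that the midpoint

$$-\tfrac12\,g_0\big(e^XD_te^{-X}+e^{-X}D_te^X\big)g_0^{-1}$$

is Hurwitz. The matrix in parentheses is symmetric, so it is positive definite. A congruence by $e^X$ gives

$$PD_t+D_tP>0,\qquad P=e^{2X}.\tag{16}$$

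The principal minors of order two in (16) give $P_{ij}^2\le4t^{|i-j|}P_{ii}P_{jj}$ for $i\ne j$. Let $t\to0$ along a sequence for which $X$ converges. In the limit $e^{2X}$ is diagonal, so $X$ is diagonal and hence zero. This is impossible on the sphere. □

### 5.2 The bounded real lemma

Fix the order $n$ and any positive numbers of inputs and outputs. Let $\mathcal B_n$ be the set of quadruples $(A,B,C,D)$ with $A$ Hurwitz and $\|C(sI-A)^{-1}B+D\|_\infty<1$. The bounded real lemma [3, 10] represents $\mathcal B_n$ by

$$P>0,\qquad\begin{bmatrix}A'P+PA&PB&C'\\B'P&-I&D'\\C&D&-I\end{bmatrix}<0,\tag{17}$$

with $P$ as the complicating variable. No representation does better.

**Theorem 4** $\operatorname{ncr}(\mathcal B_n)=n(n+1)/2$.

**Proof** The upper bound is (17). A convex cover restricts to any linear subspace, so for the lower bound we may assume one input, one output and $D=0$. Encode a system by

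$$H=\begin{bmatrix}-A&B\\C&1\end{bmatrix}.$$

If $H$ is symmetric and $A<0$, the $H_\infty$ norm equals $B'(-A)^{-1}B$. So a symmetric $H$ encodes an element of $\mathcal B_n$ if and only if $H>0$.

Choose an orthogonal matrix $V$ of order $n+1$ with no zero entry in its last row. Let $H_t$ be the positive multiple of $V\operatorname{diag}(1,t,\dots,t^n)V'$ whose last diagonal entry is one. Put $\Phi(t,g)=\hat gH_t\hat g^{-1}$, where $\hat g=\operatorname{diag}(g,1)$. This is a change of state coordinates, so $\Phi$ takes values in $\mathcal B_n$.

Suppose that there is a cover with $k<n(n+1)/2$ parameters. Repeat the lower bound argument of Theorem 3, with $X$ on a small $k$-sphere about $0$ in the space of all symmetric $n\times n$ matrices. It gives

$$\hat PH_t+H_t\hat P>0,\qquad\hat P=\operatorname{diag}(e^{2X},1).$$

As before, $V'\hat PV$ is diagonal in the limit $t\to0$. Every column of $V$ is then an eigenvector of $\hat P$ with nonzero last component, so its eigenvalue is one. Thus $\hat P=I$ and $X=0$, a contradiction. □

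## 6 Concluding remarks

The method of [19] is effective when a problem has a few natural complicating variables, such as multipliers or structural parameters. For multivariable static output feedback, exact reformulation cannot in general create this situation. For almost every plant with $m+p-1\le n<mp$, at least $(m-1)(p-1)$ complicating variables remain, and for the general $H_\infty$ constraint the bounded real lemma is already optimal. A method that branches in fewer dimensions must use special structure of the plant, describe only some of the stabilizing gains, or give up convexity in the gain.

The gap of $m+p-1$ in (5) remains open, as does the sharp exponent in Corollary 1.
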